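\documentclass[final]{siamart220329}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[end]{algpseudocode}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}

\title{Krylov Bases along Random Curves Attain the Kolmogorov Width Exponent for Affine Parametric Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study snapshot-free reduced basis methods for linear problems that depend affinely on finitely many parameters. The parameter set has nonempty interior, the solution extends holomorphically to a connected complex neighborhood of it, and an exact solver $B$ is available at one parameter. Krylov subspaces built from $B$ consist of Taylor coefficients of the solution along straight lines. We replace the lines by random polynomial curves, which still costs one application of $B$ per basis vector. If the Kolmogorov $n$-widths decay like $\exp(-an^\alpha)$, then in exact arithmetic $N$ applications of $B$ give the uniform error $\exp(-cN^\alpha/(\ln N)^{\alpha+2})$ with any prescribed probability below one. No symmetry, error estimator or training set is needed. Straight lines do not suffice. For each $d\ge2$ we construct a positive-definite problem with $d$ parameters and exponentially decaying widths for which a fixed number of Krylov subspaces never converges. For this problem, $N$ Krylov vectors from runs of equal length leave an error of at least $\exp(-CN^{d/(2d-1)})$.
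\end{abstract}

\begin{keywords}
reduced basis method, parametric PDEs, Krylov subspace method, Kolmogorov width, random curves
\end{keywords}

\section{Introduction}\label{sec:intro}
Design and control problems often require the solution of a linear PDE for many values of its coefficients. In the affine case the problem reads
\begin{equation}\label{model}
A(y)u(y)=f,\qquad A(y)=A_0+y_1A_1+\cdots+y_dA_d,\qquad y\in\cP\subset\mathbb{R}^d,
\end{equation}
with $u(y)$ in a Hilbert space $\cH$. A \emph{Reduced Basis Method} (RBM) constructs a small subspace $V\subset\cH$ offline and solves \eqref{model} in $V$ online. The quality of $V$, and the best possible quality in dimension $n$, are measured by
\[
\sigma(V):=\sup_{y\in\cP}{\rm dist}(u(y),V),\qquad d_n(\cM):=\inf_{\dim V\le n}\sigma(V).
\]
The latter is the Kolmogorov $n$-width of $\cM=u(\cP)$.

Greedy RBMs inherit the rate $d_n(\cM)\lesssim\exp(-an^\alpha)$ up to the value of $a$ (cf.~\cite{BCDDPW,DPW}), but every basis vector is a snapshot $u(y)$ at a new parameter. If the snapshots are computed iteratively with a fixed preconditioner, the standard estimate asks for about $n^\alpha$ iterations each. In terms of the total number $N$ of iterations, this count gives only the exponent $\alpha/(1+\alpha)$.

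Li, Zikatanov and Zuo \cite{LZZ} proposed to dispense with snapshots by using preconditioned Krylov subspaces as reduced spaces. They proved geometric convergence for positive-definite operators with two affine terms, where the Krylov subspace does not depend on the parameter. For more terms they add up $L$ Krylov subspaces of equal length. In their four-parameter diffusion experiment one subspace stagnates and three converge quickly, but their analysis does not cover such sums. Multi-parameter moment matching \cite{Daniel} and compound Krylov subspaces \cite{AH} instead contain the Krylov subspaces of all parameters at once. Without truncation they may need $\binom{m+d-1}{d}$ vectors for length $m$, which gives the exponent $1/d$ even when the widths decay much faster. We know of no earlier multi-parameter method that is proved to inherit the exponent of the widths while using one solve with a fixed operator per basis vector.

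In this work we give such a method, the \emph{Curved Krylov Basis Method} (CKBM). Let $B=A_0^{-1}$. The Krylov subspace
\[
\cK_m(BA(y),Bf):={\rm Span}\{Bf,BA(y)Bf,\ldots,(BA(y))^{m-1}Bf\}
\]
is spanned by the first $m$ Taylor coefficients of $t\mapsto u(ty)$. The CKBM uses the Taylor coefficients of $t\mapsto u(\gamma(t))$ for a few random polynomial curves $\gamma$ with $\gamma(0)=0$. Our main result, Theorem \ref{main}, holds under the holomorphy assumption (H) below and for $\cP$ with nonempty interior. It states that if $d_n(\cM)\le e^{-s}$ with $s$ large, then $O(n\ln n\,\ln(2/\delta))$ applications of $B$ produce a space with
\[
\sigma\le\exp(-cs/\ln^2s)
\]
with probability at least $1-\delta$. Hence every exponent $\alpha$ is inherited up to logarithmic factors. Theorem \ref{lower} shows that the sums of Krylov subspaces in \cite{LZZ} do not have this property for $d\ge2$, however their parameters are chosen.

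The idea of the proof is as follows. After enough curves have been used, the functionals not yet captured have low numerical rank on a further random curve. A family of low rank is determined on a curve by its values on a very short arc. Two curves with high-order contact almost share such an arc. Smallness therefore passes from a thin tube around a curve to the tangent curves, which fill a wider tube. After $O(\ln m)$ repetitions the tube contains a ball.

Several ingredients are classical. Taylor reduced bases along a given one-parameter path go back at least to \cite{FR}, and recurrences like ours appear in higher-order Krylov methods for a single parameter \cite{BaiSu,JC}. Random parameters were combined with polynomial inequalities in \cite{CDDN}. We also use the determinant potential familiar from sequential regression \cite{APS} and the factorization of a differential operator by Wronskians \cite{Polya}. Perturbing a general point at which a function vanishes to high order is an idea from algebraic geometry \cite{EKL}.

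Section \ref{sec:method} describes the setting and the CKBM. Section \ref{sec:sampling} proves a sampling theorem for polynomials along random curves, from which Section \ref{sec:conv} derives the error estimate. Section \ref{sec:lower} contains the lower bound for straight lines.

\section{Affine Problems with Multiple Parameters}\label{sec:method}
Let $\cH$ be a real Hilbert space with inner product $(\bullet,\bullet)$, of finite or infinite dimension. Let $f\in\cH^*$ and let $A_j:\cH\to\cH^*$ be bounded. We assume that $\cP$ is compact, has nonempty interior and contains the reference parameter $0$. Operators are extended to the complexification of $\cH$, and we make the following assumption.

\medskip
\noindent{\bf (H)} There is a bounded connected open set $U\subset\mathbb{C}^d$ containing $\cP$ on which $A(y)$ is invertible and $\|u(y)\|\le1$.
\medskip

The bound $1$ is a normalization of $f$. If $\cP$ is connected and $\|A(y)^{-1}\|$ is bounded on $\cP$, then (H) holds on a small neighborhood of $\cP$ by a Neumann series. This covers coercive problems as well as nonsymmetric and indefinite inf-sup stable problems.

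Set $g=Bf$ and $T(y)=I-BA(y)$, which is linear in $y$. Fix $\rho\in(0,1]$ such that the polydisc $\Delta=\{y\in\mathbb{C}^d:|y|_\infty\le\rho\}$ lies in $U$ and $\|T(y)\|\le1/4$ on $\Delta$. Then
\begin{equation}\label{neumann}
u(y)=\sum_{k\ge0}T(y)^kg,\qquad\|T(y)^kg\|\le4^{-k},\qquad y\in\Delta.
\end{equation}
Unless stated otherwise, constants depend only on $d$, $\cP$, $U$ and $\rho$. In particular they do not depend on $\dim\cH$.

Let $Q$ be the set of curves
\[
\gamma(t)=\sum_{i=1}^{m-1}c_it^i,\qquad c_i\in[-1,1]^d,
\]
identified with a cube of coefficients. A \emph{random curve} is uniformly distributed in $Q$. Comparing powers of $t$ in $A(\gamma(t))u(\gamma(t))=f$ shows that Algorithm \ref{alg} computes the Taylor coefficients of $u\circ\gamma_l$ at $t=0$.

\begin{algorithm}[H]
\caption{${\rm CKBM}(B,L,m)$ for solving $A(y)u(y)=f$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} integers $L\ge1$, $m\ge2$ and the solver $B=A_0^{-1}$.
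\State \textbf{Offline Stage:}
\For{$l=1:L$}
\State draw an independent random curve $\gamma_l(t)=\sum_ic_it^i$ and set $x_{l,0}=Bf$;
\For{$k=1:m-1$}
\State $x_{l,k}=-B\sum_{j=1}^dA_j\sum_{i=1}^k(c_i)_j\,x_{l,k-i}$;
\EndFor
\EndFor
\State set $\cK={\rm Span}\{x_{l,k}:1\le l\le L,\ 0\le k<m\}$.
\State \textbf{Online Stage:} for $y\in\cP$, let $\hat u(y)$ minimize $\|B(f-A(y)v)\|$ over $v\in\cK$.
\end{algorithmic}
\end{algorithm}

If $c_i=0$ for $i\ge2$, each run spans an ordinary Krylov subspace. In general the offline stage uses at most $N:=Lm$ applications of $B$, and $\dim\cK\le N$. We take $N$ as the measure of cost. Each step also needs $d$ products with the $A_j$ and $O(dm)$ vector updates.

The online error satisfies
\[
\|u(y)-\hat u(y)\|\le\|BA(y)\|\,\|(BA(y))^{-1}\|\,\sigma(\cK).
\]
For coercive problems one may use the Galerkin solution and C\'ea's lemma instead. Thus it suffices to estimate $\sigma(\cK)$.

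We shall use the two-constants theorem of pluripotential theory (cf.~\cite[Chapter 4]{Klimek}). If $F\subset U$ is not pluripolar and $K\subset U$ is compact, there is $\theta\in(0,1)$ such that $\sup_K|\varphi|\le(\sup_F|\varphi|)^\theta$ for all holomorphic $\varphi$ with $|\varphi|\le1$ on $U$. Neither $\cP$ nor $\Delta$ is pluripolar, so we may fix $\theta$ with
\begin{equation}\label{two}
\sup_\Delta|\varphi|\le\big(\sup_\cP|\varphi|\big)^\theta,\qquad
\sup_\cP|\varphi|\le\big(\sup_\Delta|\varphi|\big)^\theta
\end{equation}
for all such $\varphi$.

\section{Sampling Polynomials along Random Curves}\label{sec:sampling}
For a polynomial $p$ in $d$ variables of total degree less than $m$, let $\|p\|$ be its maximum modulus on the unit polydisc. Let $|p|$ be the Euclidean norm of its coefficients, so that $|p|\le\|p\|\le m^{d/2}|p|$. We write $[q]_k$ for the coefficient of $t^k$ in $q$. Every $\gamma\in Q$ maps $\{|t|\le1/2\}$ into the unit polydisc, and hence
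\begin{equation}\label{cauchy}
|[p\circ\gamma]_k|\le2^k\|p\|.
\end{equation}

The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that a real polynomial of degree at most $m$ that is bounded by $1$ on a subset of $[-1,1]^d$ of relative measure $\lambda$ is bounded by $(4d/\lambda)^m$ on the whole cube. It extends to complex coefficients by considering ${\rm Re}(e^{i\vartheta}p)$. Bernstein's growth estimate in each variable then passes from the cube to the polydisc and gives
\begin{equation}\label{remez}
\|p\|\le(8d\,3^d)^m\sup_F|p(\xi)|\quad\text{if $F\subset[-1,1]^d$ has relative measure at least $1/2$.}
\end{equation}

The first lemma shows that the cost of extrapolating from a tiny disc is governed by the dimension of a space of polynomials rather than by their degree.

\begin{lemma}\label{wronski}
Let $m\ge2$ and $0<r\le m^{-5}$. Let $F$ be a $\nu$-dimensional space of real polynomials in one variable of degree less than $m$. If $\tau$ is uniform in $[-r/2,r/2]$, then with probability at least $1-2m^{-2}$,
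\[
\max_{|t|\le r}|q(t)|\le8(8m^7)^m\,r^{-\nu}\max_{|t-\tau|\le r^2/4}|q(t)|\qquad\text{for all }q\in F.
\]
Here $t$ is complex.
\end{lemma}
\begin{proof}
We may assume $\nu\ge1$. Take a basis $f_1,\ldots,f_\nu$ of $F$. Let $W_j$ be the Wronskian of $f_1,\ldots,f_j$, with $W_0=1$. Each $W_j$ is a nonzero polynomial of degree at most $m^2$, so together they have at most $m^3$ zeros. With probability at least $1-2m^{-2}$, all these zeros are at distance at least $h=rm^{-5}$ from $\tau$. In that case, on $|t-\tau|\le h/2$,
\[
a_j:=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}}\quad\text{satisfies}\quad|a_j|\le\Lambda:=\frac{4m^2}{h}=\frac{4m^7}{r}.
\]

For $q\in F$, set $z_0=q$ and $z_j=z_{j-1}'-a_jz_{j-1}$. By induction, $W_jz_j$ is the Wronskian of $f_1,\ldots,f_j,q$. In particular $z_\nu=0$.

Let $\varrho=r^2/4\le h/2$ and $\mu=\max_{|t-\tau|\le\varrho}|q(t)|$. Cauchy's estimate on the discs of radii $\varrho(1-j/\nu)$ gives
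\[
\Lambda^{-j}|z_j(\tau)|\le\Big(1+\frac{\nu}{\Lambda\varrho}\Big)^j\mu\le r^{-\nu}\mu,\qquad0\le j<\nu.
\]
The vector $Z=(\Lambda^{-j}z_j)_{0\le j<\nu}$ satisfies $|Z'|_\infty\le2\Lambda|Z|_\infty$. Gronwall's inequality yields $|q(t)|\le e^2r^{-\nu}\mu$ for $|t-\tau|\le1/\Lambda$. Since $\deg q<m$, enlarging this disc to radius $2r$ costs at most the factor $(2r\Lambda)^m=(8m^7)^m$.
\end{proof}

The next result is the core of the analysis.

\begin{proposition}\label{sampling}
There is an integer $m_0=m_0(d)\ge32$ with the following property. Let $m\ge m_0$ and $0<r\le\exp(-80\ln^2m)$. Let $E$ be a real vector space of polynomials in $d$ variables of degree less than $m$, with $\dim E\le n$. Let $\gamma_1,\ldots,\gamma_L$ be independent random curves, where
\[
L\ge320\,\frac{n\ln m}{m}.
\]
Then, with probability at least $1/2$, every $p\in E$ with
\begin{equation}\label{hyp}
\|p\|\le\tfrac12,\qquad|[p\circ\gamma_l]_k|\le r^{3m}\quad(1\le l\le L,\ 0\le k<m)
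\end{equation}
satisfies $|p(z)|\le r^{m/2}$ for all complex $z$ with $|z|_\infty\le r^3/2$.
\end{proposition}
\begin{proof}
We may assume $1\le n=\dim E\le m^d$ and, after discarding curves, $L=\lceil320n\ln m/m\rceil\le m^{d+1}$. Throughout, $m_0$ is taken large enough for the elementary inequalities that occur.

\emph{Step 1: low rank on a new curve.}
Give $E$ the norm $|\bullet|$ and define $S_\gamma:E\to\mathbb{R}^m$ by $S_\gamma p=([p\circ\gamma]_k)_{k<m}$. By \eqref{cauchy}, $\|S_\gamma\|^2\le4^mm^d$ for $\gamma\in Q$. Set
\[
G_l=r^{4m}I+\sum_{i=1}^lS_{\gamma_i}^tS_{\gamma_i},
\]
and let $\nu_l(\gamma)$ be the number of singular values of $S_\gamma G_l^{-1/2}$ larger than $r^{-m}$. Then
\[
\frac{\det G_{l+1}}{\det G_l}\ge r^{-2m\nu_l(\gamma_{l+1})},\qquad
\frac{\det G_L}{\det G_0}\le\big(1+L4^mm^dr^{-4m}\big)^n\le r^{-5mn}.
\]
Hence $\sum_{l=0}^{L-1}\nu_l(\gamma_{l+1})\le5n/2$, and there is a deterministic index $l<L$ with
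\begin{equation}\label{meanrank}
\mathbb{E}\,\nu_l(\gamma_{l+1})\le\frac{5n}{2L}.
\end{equation}
Fix this $l$. Write $\nu=\nu_l$ on $Q$, set $\nu=0$ outside $Q$, and define
\[
\Phi=\{p\in E:\ \|p\|\le1,\ (G_lp,p)\le r^{4m}\}.
\]
Both $\nu(\bullet)$ and $\Phi$ depend only on $\gamma_1,\ldots,\gamma_l$. Every $p$ satisfying \eqref{hyp} lies in $\Phi$, because $r^{4m}/4+Lm\,r^{6m}\le r^{4m}$.

\emph{Step 2: a short arc controls a curve.}
Let $\gamma\in Q$. By the definition of $\nu$, the set $S_\gamma\Phi$ lies within $r^{-m}r^{2m}=r^m$ of a subspace $F_\gamma\subset\mathbb{R}^m$ of dimension $\nu(\gamma)$. We regard $F_\gamma$ as a space of polynomials in $t$. By \eqref{cauchy}, the terms of $p\circ\gamma$ of order at least $m$ contribute at most $2(2r)^m$ on $|t|\le r$. Thus for each $p\in\Phi$ there is $q\in F_\gamma$ with
\[
|p(\gamma(t))-q(t)|\le4(2r)^m,\qquad|t|\le r.
\]
Call a pair $(\gamma,\tau)$ \emph{regular} if $\gamma\in Q$ and, for all $p\in\Phi$,
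\begin{equation}\label{regular}
\max_{|t|\le r}|p(\gamma(t))|\le m^{8m}r^{-\nu(\gamma)}\Big(\max_{|t-\tau|\le r^2/4}|p(\gamma(t))|+r^m\Big).
\end{equation}
Let $\tau$ be uniform in $[-r/2,r/2]$ and independent of all curves. We apply Lemma \ref{wronski} to $F_\gamma$ and use $64(16m^7)^m\le m^{8m}$. It follows that for each fixed $\gamma\in Q$ the pair $(\gamma,\tau)$ is regular with probability at least $1-2m^{-2}$.

\emph{Step 3: tangent curves.}
From now on $\gamma=\gamma_{l+1}$. Let $M_*$ be the least power of two with $M_*\ge m-2$, and let $\cD=\{1,2,4,\ldots,M_*/2\}$. Then $\#\cD\le2\ln m$. For $M\in\cD$ and $\xi\in\mathbb{C}^d$, define
\[
\gamma_{M,\xi}(t)=\gamma(t)+r\,t\,(t-\tau)^M\xi.
\]
This curve vanishes at $t=0$ and has degree at most $m-1$.

Let $\xi$ be uniform in $[-1,1]^d$ and independent of everything else. For fixed $\tau$ and $\xi$, the coefficients of $\gamma_{M,\xi}$ are those of $\gamma$ shifted by a vector of $\ell_1$-norm at most $2dr$. So $\gamma_{M,\xi}\notin Q$ with probability at most $dr$, and on $Q$ the density of $\gamma_{M,\xi}$ is at most that of $\gamma$. Define
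\[
\bar\nu_M=\mathbb{E}_\xi\,\nu(\gamma_{M,\xi}),\qquad\pi_M=\mathbb{P}_\xi\big[(\gamma_{M,\xi},\tau)\text{ is not regular}\big].
\]
By \eqref{meanrank} and Step 2,
\[
\mathbb{E}\sum_{M\in\cD}\bar\nu_M\le\frac{5n\ln m}{L}\le\frac m{64},\qquad
\mathbb{E}\sum_{M\in\cD}\pi_M\le2\ln m\,(dr+2m^{-2})\le\frac1{16}.
\]
By Markov's inequality, with probability at least $1/2$ we have both
\begin{equation}\label{event}
\sum_{M\in\cD}\bar\nu_M\le\frac m{16}\qquad\text{and}\qquad\sum_{M\in\cD}\pi_M\le\frac14.
\end{equation}
We fix $\gamma_1,\ldots,\gamma_{l+1}$ and $\tau$ for which \eqref{event} holds. For each $M\in\cD$, let $\Xi_M$ be the set of $\xi\in[-1,1]^d$ such that $(\gamma_{M,\xi},\tau)$ is regular and $\nu(\gamma_{M,\xi})\le4\bar\nu_M$. This set has relative measure at least $1/2$.

\emph{Step 4: widening the tube.}
Let $p\in E$ satisfy \eqref{hyp}. Set $R_M=r^2(r/2)^M$ and
\[
\omega(M)=r^m+\max\big\{|p(\gamma(t)+z)|:\ |t|\le r,\ |z|_\infty\le R_M\big\},
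\]
where $t$ and $z$ are complex. For $|t|\le r$, \eqref{hyp} and \eqref{cauchy} give $|p(\gamma(t))|\le2r^{3m}+2(2r)^m$. The Schwarz lemma gives $|p(\gamma(t)+z)-p(\gamma(t))|\le4|z|_\infty$ for $|z|_\infty\le1/2$. Since $R_{M_*}\le r^m$, we obtain
\begin{equation}\label{start}
\omega(M_*)\le(3r)^m.
\end{equation}

Now let $M\in\cD$ and $\xi\in\Xi_M$. If $|t-\tau|\le r^2/4$, then $|t|\le r$ and $|\gamma_{M,\xi}(t)-\gamma(t)|_\infty\le R_{2M}$. Hence \eqref{regular} implies
\[
|p(\gamma_{M,\xi}(t))|\le m^{8m}r^{-4\bar\nu_M}\omega(2M),\qquad|t|\le r.
\]
For fixed $t$, the function $\xi\mapsto p(\gamma_{M,\xi}(t))$ is a polynomial of degree less than $m$. By \eqref{remez}, the bound therefore holds for all complex $\xi$ with $|\xi|_\infty\le1$, at the cost of a factor $(8d\,3^d)^m\le m^m/2$.

On the circle $|t|=r$ we have $|rt(t-\tau)^M|\ge R_M$. For such $t$, every point $\gamma(t)+z$ with $|z|_\infty\le R_M$ equals $\gamma_{M,\xi}(t)$ for some complex $\xi$ with $|\xi|_\infty\le1$. For fixed $z$, the maximum principle extends the resulting bound on $p(\gamma(t)+z)$ to $|t|\le r$. Thus
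\[
\omega(M)\le m^{9m}r^{-4\bar\nu_M}\omega(2M).
\]
Multiplying over $M\in\cD$ and using \eqref{event} and \eqref{start}, we find
\[
\omega(1)\le\exp(18m\ln^2m)\,r^{-m/4}(3r)^m\le r^{m/2}.
\]
Since $\gamma(0)=0$ and $R_1=r^3/2$, this is the asserted bound. The assertion does not involve $\tau$, so it holds with probability at least $1/2$ over the curves alone.
\end{proof}

\section{Convergence of the CKBM}\label{sec:conv}
We apply Proposition \ref{sampling} to the Taylor polynomials of the functionals of $u$ given by a nearly optimal subspace. That subspace is used only in the proof.

\begin{theorem}\label{main}
Let $\cP\ni0$ be compact with nonempty interior, and assume {\rm(H)}. There are constants $s_0,c_1,c>0$ such that the following holds. Let $n\ge2$, $s\ge s_0$ and $0<\delta<1$, and suppose that $d_n(\cM)\le e^{-s}$. With $m_0$ from Proposition \ref{sampling}, set
\[
m=\min\Big\{\Big\lfloor\frac{c_1s}{\ln^2s}\Big\rfloor,\ m_0n\Big\},\qquad
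L=\Big\lceil\frac{320\,n\ln m}{m}\Big\rceil\Big\lceil\log_2\frac1\delta\Big\rceil.
\]
Then $N=Lm=O(n\ln n\,\ln(2/\delta))$, and with probability at least $1-\delta$ the space $\cK$ of ${\rm CKBM}(B,L,m)$ satisfies
\[
\sigma(\cK)\le\exp\big(-cs/\ln^2s\big).
\]
If $m=m_0n$, the bound improves to $\sigma(\cK)\le e^{-cs}$.
\end{theorem}
\begin{proof}
The bound on $N$ follows from $m\le m_0n$. Take $c_1=\theta/640$ and define $r$ by
\[
r^m=e^{-\theta s/8}.
\]
For large $s_0$ we have $m_0\le m\le s$ and $\ln(1/r)\ge80\ln^2m$. Also $m=o(s)$, so factors of the form $C^m$ can be absorbed by enlarging $s_0$. We do this without further comment.

\emph{Step 1: Taylor coefficients.}
For $w\in\cH$, let $\varphi_w(y)=(u(y),w)$. Its homogeneous Taylor terms are $\varphi_{w,k}(y)=(T(y)^kg,w)$, and we set $p_w=\sum_{k<m}\varphi_{w,k}$. By \eqref{neumann}, $\|p_w\|\le2\rho^{-m}\|w\|$. Since $\gamma_l(0)=0$,
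\begin{equation}\label{data}
[p_w\circ\gamma_l]_k=(x_{l,k},w),\qquad0\le k<m.
\end{equation}

Choose $W\subset\cH$ with $\dim W\le n$ and $\sigma(W)\le2e^{-s}$, and put $\eta=2e^{-\theta s}$. By \eqref{two}, $u(y)$ lies within $\eta$ of the complexification of $W$ for all $y\in\Delta$. By Cauchy's estimate, so does each $T(y)^kg$. In particular, if $w\perp W$, $\|w\|\le1$ and $k<m$, then
\begin{equation}\label{noise}
\|\varphi_{w,k}\|\le\rho^{-m}\eta,\qquad\|p_w\|\le m\rho^{-m}\eta.
\end{equation}

Let $E=\{p_w:w\in W\}$, and split the curves into $\lceil\log_2(1/\delta)\rceil$ independent groups of equal size. With probability at least $1-\delta$, the conclusion of Proposition \ref{sampling} holds for at least one group. We work on this event.

Let $V$ be any closed subspace with
\begin{equation}\label{tol}
{\rm dist}(x_{l,k},V)\le e^{-\theta s/2}\qquad\text{for all }l,k,
\end{equation}
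for instance $V=\cK$. Let $w\perp V$ be a unit vector, and write $w=w_1+w_2$ with $w_1\in W$ and $w_2\perp W$. The polynomial $p=\rho^mp_{w_1}/4\in E$ has $\|p\|\le1/2$. By \eqref{data}, \eqref{noise} and \eqref{cauchy},
\[
|[p\circ\gamma_l]_k|\le e^{-\theta s/2}+2^mm\eta\le r^{3m}.
\]
Hence $|p(z)|\le r^{m/2}$ for $|z|_\infty\le r^3/2$. For $k\le m/12$, the homogeneous part of $p$ of degree $k$ then has norm at most $r^{m/2}(2/r^3)^k\le2^me^{-\theta s/32}$. Adding the contribution of $w_2$ gives
\begin{equation}\label{low}
\|\varphi_{w,k}\|\le e^{-\theta s/40},\qquad0\le k\le m/12.
\end{equation}

\emph{Step 2: the case $m<m_0n$.}
Here $m=\lfloor c_1s/\ln^2s\rfloor$. By \eqref{low} and \eqref{neumann},
\[
\sup_\Delta|\varphi_w|\le m\,e^{-\theta s/40}+\tfrac43\,4^{-m/12}\le e^{-m/10}.
\]
Now \eqref{two} gives $\sup_\cP|\varphi_w|\le e^{-\theta m/10}$. Taking the supremum over $w$, we obtain $\sigma(V)\le e^{-\theta m/10}$.

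\emph{Step 3: the case $m=m_0n$.}
Now \eqref{low} covers all $k<2n$. Fix $y\in\Delta$, write $T=T(y)$, and let $h_k$ be the distance from $T^kg$ to the span of $g,\ldots,T^{k-1}g$. The matrix with columns $g,\ldots,T^{2n-1}g$ has norm at most $2$, and at least $n$ of its $2n$ singular values are at most $\sqrt{2n}\,\eta$. Therefore
\[
\prod_{k<2n}h_k\le\big(2\sqrt{2n}\,\eta\big)^n.
\]
Let $k<2n$ be the first index with $h_k\le(2\sqrt{2n}\,\eta)^{1/2}$. The monic polynomial $\chi$ of degree $k$ with $\|\chi(T)g\|=h_k$ is the characteristic polynomial of the Arnoldi compression of $T$. Its zeros thus have modulus at most $1/4$. We have
\[
u(y)=q(T)g+\frac{(I-T)^{-1}\chi(T)g}{\chi(1)},\qquad q(x)=\frac{1-\chi(x)/\chi(1)}{1-x}.
\]
Here $\deg q<k$ and $|\chi(1)|\ge(3/4)^k$. On $|x|=2$ we have $|q(x)|\le1+3^k$, so the coefficients of $q$ have absolute sum at most $2(1+3^k)$. Using \eqref{low} and $k\le m$,
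\[
|\varphi_w(y)|\le2(1+3^k)e^{-\theta s/40}+(4/3)^{k+1}h_k\le e^{-\theta s/50}.
\]
As in Step 2, \eqref{two} yields $\sigma(V)\le e^{-\theta^2s/50}$.
\end{proof}

\begin{remark}
The proof applies to every $V$ satisfying \eqref{tol}, so the basis can be compressed. By \eqref{data}, \eqref{noise} and \eqref{cauchy}, each $x_{l,k}$ lies within $2^mm\rho^{-m}\eta$ of $W$. If $N\le e^{\theta s/2}$, the $(n+1)$-st singular value of the matrix $[x_{l,k}]$ is therefore at most $e^{-\theta s/2}$. Its $n$ leading left singular vectors then span a space of dimension at most $n$ with the same error bound.
\end{remark}

\subsection{The Exponent of the Kolmogorov $n$-width}
For stretched-exponential widths, Theorem \ref{main} takes the following form.

\begin{corollary}\label{rate}
Under the assumptions of Theorem \ref{main}, suppose that $d_n(\cM)\le C_0\exp(-an^\alpha)$ for all $n$, where $a,\alpha>0$. Fix $\delta\in(0,1)$. For all large $N$ there are $L,m$ with $Lm\le N$ such that, with probability at least $1-\delta$,
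\[
\sigma(\cK)\le\exp\Big(-c'\frac{N^\alpha}{(\ln N)^{\alpha+2}}\Big).
\]
The constant $c'>0$ depends in addition on $a$, $\alpha$ and $\delta$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $n=\lfloor c''N/\ln N\rfloor$ for a small $c''>0$, and with $s=an^\alpha/2$.
\end{proof}

Since $\sigma(\cK)\ge d_N(\cM)$, the power $\alpha$ cannot be improved when it is the true exponent of the widths.

\subsection{Elliptic Equations with Piecewise Constant Coefficients}
Consider $-\nabla\cdot(a\nabla u)=f$ on a square with homogeneous Dirichlet conditions, where $a$ takes four independent values in $[1,3]$ on the four quadrants. This is the continuous problem behind the four-parameter experiment of \cite{LZZ}. Bachmayr and Cohen \cite[Corollary 4.2]{BC} proved that its widths decay exponentially for every $f\in H^{-1}$.

Take $a\equiv1$ as the reference parameter, so that $B$ is a Poisson solver. For fixed $\delta$, Theorem \ref{main} gives uniform accuracy $\varepsilon$ with
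\[
m=O(\ln\varepsilon^{-1}),\qquad L=O\big((\ln\ln\varepsilon^{-1})^3\big).
\]
Each run has the same order of length as the standard iteration bound for one preconditioned conjugate gradient solve to accuracy $\varepsilon$. The method makes no use of the symmetry that causes the fast decay of the widths.

\section{Sums of Ordinary Krylov Subspaces}\label{sec:lower}
We finally show that Corollary \ref{rate} fails for straight lines. Given $y^0,\ldots,y^L\in\cP$ and lengths $m_l\ge1$, consider
\begin{equation}\label{sum}
V=\sum_{l=1}^L\cK_{m_l}\big(A(y^0)^{-1}A(y^l),A(y^0)^{-1}f\big),\qquad N=\sum_{l=1}^Lm_l.
\end{equation}
Equal lengths give the multi-parameter method of \cite{LZZ} with an exact preconditioner. The space \eqref{sum} also contains all approximate snapshots computed by $m_l$ preconditioned Krylov steps from a zero initial guess. The example below is an abstract operator family rather than a PDE.

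\begin{theorem}\label{lower}
For every $d\ge2$ there is a problem \eqref{model} on a cube $\cP$ centered at $0$ that satisfies {\rm(H)}, is symmetric with $\frac12I\le A(y)\le\frac32I$ on $\cP$, and has $d_n(\cM)\le Ce^{-cn}$. For this problem, every space \eqref{sum} satisfies
\begin{equation}\label{lowerL}
\sigma(V)\ge\exp\big(-CL^{d/(d-1)}\big).
\end{equation}
If all $m_l$ are equal, or if $y^0=0$, then also
\begin{equation}\label{lowerN}
\sigma(V)\ge\exp\big(-CN^{d/(2d-1)}\big).
\end{equation}
The constants depend only on $d$.
\end{theorem}
\begin{proof}
\emph{Step 1: construction.}
For $h\in\{1,2,4,\ldots\}$, put $k=h^d$ and $K=k+h$. Let $Z_h=\bigoplus_{j=0}^KZ^{(j)}$, where $Z^{(j)}=\mathbb{R}$ for $j\le k$, and $Z^{(j)}$ is the space of symmetric tensors of order $j-k$ over $\mathbb{R}^d$ for $j>k$. Define $S(y):Z^{(j)}\to Z^{(j+1)}$ as multiplication by $y_1$ for $j<k$, and as $v\mapsto{\rm sym}(y\otimes v)$ for $k\le j<K$. Let $S(y)$ vanish on $Z^{(K)}$.

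Set $T(y)=S(y)+S(y)^t$, and let $e_h$ be the element $1$ of $Z^{(0)}$. The vectors $v_j(y)=S(y)^je_h$ equal $y_1^j$ for $j\le k$ and $y_1^ky^{\otimes(j-k)}$ for $k\le j\le K$. They satisfy
\begin{equation}\label{three}
T(y)v_j=v_{j+1}+b_jv_{j-1},\qquad
b_j=\begin{cases}y_1^2,&j\le k,\\ y_1^2+\cdots+y_d^2,&j>k,\end{cases}
\end{equation}
where $v_{-1}=v_{K+1}=0$.

Let $\cH=\bigoplus_hZ_h$, identified with its dual. Define $A(y)=I-T(y)$ blockwise, and let $f=\frac13\sum_h\exp(-h^d)e_h$. We have $\|T(y)\|\le2d|y|_\infty$. So the spectral bounds and (H) hold with $\cP=[-\frac1{4d},\frac1{4d}]^d$, with $U$ the open polydisc of radius $\frac1{3d}$, and with $\rho=\frac1{8d}$. The blocks up to $h$ have total dimension $O(h^d)$, and the remaining part of $u(y)$ has norm $O(\exp(-(2h)^d))$. Hence the widths decay exponentially.

\emph{Step 2: the cost of missing a direction.}
We claim that if the orthogonal projection of $V$ is not all of $Z_h$, then
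\begin{equation}\label{miss}
\sigma(V)\ge\exp(-Ch^d).
\end{equation}
Take a unit vector $w\in Z_h$ orthogonal to $V$. Then $|\varphi_w|\le\sigma(V)$ on $\cP$. By \eqref{two} and Cauchy's estimate,
\[
|(T(y)^ie_h,w)|\le3e^k\rho^{-i}\sigma(V)^\theta\qquad\text{for }|y|_\infty\le1.
\]
By \eqref{three}, $v_j(y)$ is a combination of $T(y)^ie_h$, $i\le j$, whose coefficients have absolute sum at most $(d+1)^j$ on the unit polydisc.

Let $w^{(j)}$ be the component of $w$ in $Z^{(j)}$. The coefficients of the polynomial $(v_j(y),w)$ are the orthonormal coordinates of $w^{(j)}$ multiplied by square roots of multinomial coefficients. So the maximum of this polynomial on the unit polydisc is at least $\|w^{(j)}\|$. Choosing $j$ with $\|w^{(j)}\|\ge(K+1)^{-1/2}$, we obtain
\[
(K+1)^{-1/2}\le3e^k\big((d+1)/\rho\big)^K\sigma(V)^\theta.
\]
Since $K\le2k$, this proves \eqref{miss}.

\emph{Step 3: counting lines and steps.}
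Suppose that $V$ projects onto $Z_h$. The $l$-th summand of \eqref{sum} is spanned by the first $m_l$ Taylor coefficients of $u$ at $y^0$ in the direction $y^l-y^0$. By \eqref{three}, the component of $u$ in $Z_h$ is $\sum_j\psi_j(y)v_j(y)$, where $\psi_{-1}=\psi_{K+1}=0$ and
\[
\psi_j-\psi_{j-1}-b_{j+1}\psi_{j+1}=\tfrac13e^{-k}\delta_{j0},\qquad0\le j\le K.
\]
In the unknowns $2^{-j}\psi_j$ this system is diagonally dominant on $U$, so the $\psi_j$ are holomorphic there. Solving backwards from $j=K$ shows that $\psi_j$ is $\psi_K$ times a polynomial of degree at most $K-j$.

It follows that the component of $u$ in the levels $k,\ldots,K$ is the scalar $y_1^k\psi_K(y)$ times a vector polynomial of degree at most $h$. Along each line it stays in a space of dimension at most $h+1$. These levels have total dimension $\binom{h+d}{d}$, so
\begin{equation}\label{needL}
L\ge\frac1{h+1}\binom{h+d}{d}\ge\frac{h^{d-1}}{d!}.
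\end{equation}

The backward recurrence below level $k$ involves only $y_1$. Thus the component of $u$ in the levels $0,\ldots,k$ has the form
\[
\psi_k(y)q_1(y_1)+\psi_{k-1}(y)q_2(y_1)
\]
with vector polynomials $q_1,q_2$. All its partial derivatives of order less than $m$ at $y^0$ lie in one space of dimension at most $2m$. If all $m_l$ equal $m$, then $2m\ge k+1$, and \eqref{needL} gives
\begin{equation}\label{needN}
N\ge\frac{h^{2d-1}}{2\,d!}.
\end{equation}

Now let $y^0=0$, with arbitrary lengths. The projection of the $l$-th summand to $Z^{(K)}$ is zero if $m_l\le K$, and otherwise lies in the span of $v_K(y^l)$. Since $\dim Z^{(K)}\ge h^{d-1}/(d-1)!$, at least that many runs have length greater than $h^d$. So \eqref{needN} holds again.

Finally, take the least power of two $h$ that violates $L\ge h^{d-1}/d!$, respectively \eqref{needN}. Then $V$ does not project onto $Z_h$, and \eqref{miss} gives \eqref{lowerL}, respectively \eqref{lowerN}.
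\end{proof}

For $d=2$ and the same solver $B=A(0)^{-1}$, straight lines thus leave an error of at least $\exp(-CN^{2/3})$ on this problem, whereas random curves achieve $\exp(-cN/\ln^3N)$. As $d$ grows, the exponent in \eqref{lowerN} tends to $1/2$.

All results above concern exact arithmetic and an exact solver at the reference parameter. The constants have not been optimized, and no numerical experiments are reported. We do not know how far the logarithmic factors in Theorem \ref{main} can be reduced, or whether \eqref{lowerN} can be avoided by combining unequal lengths with a random $y^0$.

\begin{thebibliography}{99}
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, \emph{Improved algorithms for linear stochastic bandits}, Adv. Neural Inf. Process. Syst., 24 (2011).
\bibitem{AH} A.~Autio and A.~Hannukainen, \emph{Compound Krylov subspace methods for parametric linear systems}, arXiv:2109.12206, 2021.
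\bibitem{BC} M.~Bachmayr and A.~Cohen, \emph{Kolmogorov widths and low-rank approximations of parametric elliptic PDEs}, Math. Comp., 86 (2017), pp.~701--724; numbering as in arXiv:1502.03117.
\bibitem{BaiSu} Z.~Bai and Y.~Su, \emph{SOAR: A second-order Arnoldi method for the solution of the quadratic eigenvalue problem}, SIAM J. Matrix Anal. Appl., 26 (2005), pp.~640--659.
\bibitem{BCDDPW} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Convergence rates for greedy algorithms in reduced basis methods}, SIAM J. Math. Anal., 43 (2011), pp.~1457--1472.
\bibitem{BG} Yu.~A.~Brudnyi and M.~I.~Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR-Izv., 7 (1973), pp.~345--356.
\bibitem{CDDN} A.~Cohen, W.~Dahmen, R.~DeVore, and J.~Nichols, \emph{Reduced basis greedy selection using random training sets}, ESAIM Math. Model. Numer. Anal., 54 (2020), pp.~1509--1524.
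\bibitem{Daniel} L.~Daniel, O.~C.~Siong, L.~S.~Chay, K.~H.~Lee, and J.~White, \emph{A multiparameter moment-matching model-reduction approach for generating geometrically parameterized interconnect performance models}, IEEE Trans. Comput.-Aided Design Integr. Circuits Syst., 23 (2004), pp.~678--693.
\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx., 37 (2013), pp.~455--466.
\bibitem{EKL} L.~Ein, O.~K\"uchle, and R.~Lazarsfeld, \emph{Local positivity of ample line bundles}, J. Differential Geom., 42 (1995), pp.~193--219.
\bibitem{FR} J.~P.~Fink and W.~C.~Rheinboldt, \emph{On the error behavior of the reduced basis technique for nonlinear finite element approximations}, Z. Angew. Math. Mech., 63 (1983), pp.~21--28.
\bibitem{JC} E.~Jarlebring and S.~Correnty, \emph{Infinite GMRES for parameterized linear systems}, SIAM J. Matrix Anal. Appl., 43 (2022), pp.~1382--1405.
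\bibitem{Klimek} M.~Klimek, \emph{Pluripotential Theory}, Oxford University Press, 1991.
\bibitem{LZZ} Y.~Li, L.~T.~Zikatanov, and C.~Zuo, \emph{Reduced Krylov basis methods for parametric partial differential equations}, arXiv:2405.07139, 2024.
\bibitem{Polya} G.~P\'olya, \emph{On the mean-value theorem corresponding to a given linear homogeneous differential equation}, Trans. Amer. Math. Soc., 24 (1922), pp.~312--324.
\end{thebibliography}

\end{document}
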